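# Nonlinear reconciliation: Dimension-free error bounds beyond orthogonal projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal projection onto a hypersurface with constant sign curvature improves every forecast lying on its outer side, but forecasts on the inner side can get worse. We ask whether the gains can be made to pay for the losses when all forecasts have to be reconciled. For Gaussian errors with covariance $\sigma^2I_n$, we construct a reconciliation operator, independent of $\sigma$, whose mean squared error is at most $(n-1+C)\sigma^2$ on every convex hypersurface, with $C$ an absolute constant. If the radii of curvature are at least $\tau$, this operator strictly reduces the error for $\sigma\le c\tau$, in every dimension. Orthogonal projection has neither property: it can lose order $\sqrt n\,\sigma^2$, and its critical noise level has exact order $\tau n^{-1/4}$. If the curvature may change sign, the critical level drops to $\tau/n$, even for the best operator. Two convex constraints can force every operator to increase the error by a constant factor.

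## 1 Introduction

Reconciliation replaces a forecast $\hat z\in\mathbb R^n$ by a point $\tilde z$ of a manifold $M$ known to contain the true value $z$. Nespoli et al. (2025) prove that, when $M$ bounds a convex set, orthogonal projection reduces the error of every forecast outside that set. They simulate how often this condition holds under isotropic Gaussian errors, and they propose to leave a forecast unreconciled when its estimated probability of improvement is low.

That option is unavailable when coherence is mandatory. Forecasts on the inner side must then be moved too, and some will get worse. This paper studies the resulting balance: *can all forecasts be reconciled so that the guaranteed gains outside cover the losses inside?* The answer is yes, up to an absolute constant times $\sigma^2$, provided orthogonal projection is replaced by a different operator.

### 1.1 Linear reconciliation

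For linear constraints, reconciliation is a least squares problem (Hyndman et al., 2011; Wickramasuriya et al., 2019), and orthogonal projection never increases the error (Panagiotelis et al., 2021). Under isotropic errors, each independent constraint removes exactly $\sigma^2$ from the mean squared error (MSE). The value $(n-1)\sigma^2$ attained on a hyperplane is our benchmark.

### 1.2 Non-linear reconciliation

The guarantees of Nespoli et al. (2025) and Girolimetto et al. (2025) depend on where the individual forecast or the true point lies. Biswas et al. (2026) extend projection and conditioning to predictive distributions.

In statistical terms, we estimate a normal mean in a nonconvex set with an estimator that must take values in that set, a problem going back to Hammersley (1950). Classical curvature expansions (Efron, 1975) concern a fixed model as the noise vanishes. Hansen and Sokol (2014) give an exact risk identity for projection onto any closed set, in which nonconvexity contributes an additional nonnegative term. Even on convex *sets*, projection can be far from minimax (Chatterjee, 2014) and can deteriorate when the set shrinks (Al-Ghattas, 2026), although there it always improves on $\hat z$. We know of no earlier dimension-free bound for estimators confined to the *boundary* of an arbitrary convex set.

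### 1.3 Contributions

1. In Section 2 we define a non-orthogonal reconciliation operator for convex hypersurfaces.
2. Theorem 1, the main result, shows that its MSE exceeds the linear benchmark by at most $C\sigma^2\min\{1,\sqrt{\sigma/\tau}\}$.
3. Theorem 2 determines the corresponding worst-case excess of orthogonal projection, up to constants.
4. Theorem 3 and Corollary 2 show that no operator satisfies such a bound for sign-changing curvature, or for two convex constraints.

| Curvature | Operator | Noise levels guaranteeing an MSE reduction |
|---|---|---|
| constant sign | Definition 1 | $\sigma\le c\tau$ |
| constant sign | orthogonal projection | $\sigma\le c\tau n^{-1/4}$, sharp in order |
| non-constant sign | best possible | $\sigma\le c\tau/n$, sharp in order |

*Table 1: Summary for hypersurfaces. In the last row, $\tau$ is a lower bound on the reach.*

## 2 Nonlinear reconciliation problem

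A reconciliation operator is a measurable, possibly randomized, map $\mathscr S:\mathbb R^n\to M$. We use the error model of Section 3.3 of Nespoli et al. (2025), namely $\hat z=z+\sigma G$ with $z\in M$ and $G\sim\mathcal N(0,I_n)$. The normalized risk is
$$R(\mathscr S,z)=\sigma^{-2}\,\mathbb E\|\mathscr S(z+\sigma G)-z\|^2 ,$$
so that reconciliation reduces the MSE when $R<n$. We write $\Pi_F$ for orthogonal projection onto a closed set $F$, and $P_tg(x)=\mathbb E\,g(x+\sqrt t\,G)$. The symbols $c,C,n_0$ denote positive absolute constants that may change between occurrences.

**Convex hypersurfaces.** Let $K\ne\mathbb R^n$ be closed and convex with nonempty interior, and let $M=\partial K$. The signed distance $b$ to $M$, positive outside $K$, is convex and 1-Lipschitz.

Call $K$ *$\tau$-round* if it is a union of closed balls of radius $\tau\ge0$. Every $K$ is 0-round. For a $C^2$ boundary, $\tau$-roundness means that all principal curvatures are at most $1/\tau$ (Blaschke's rolling theorem; see Brooks and Strantzen, 1989). We put
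$$\eta=\min\{1,\sigma/\tau\},$$
reading division by $\tau=0$ as $+\infty$.

If $K$ is $\tau$-round and $K_0=\{b\le-\tau\}$, then $b=\operatorname{dist}(\cdot,K_0)-\tau$ outside $K_0$. So $b$ is $C^1$ there, and $x-(\tau+b(x))\nabla b(x)\in K_0$. Evaluating the subgradient inequality at this point gives
$$b(x)-b(x')-u\cdot(x-x')\ \ge\ (\tau+b(x))\,(1-u\cdot\nabla b(x))\tag{1}$$
whenever $b(x)>-\tau$ and $u\in\partial b(x')$.

> **Definition 1: The operator $\mathscr S_\star$.** Let $K$ be $\tau$-round. Points of $M$ are left unchanged. If $K$ is a half-space, set $\mathscr S_\star=\Pi_M$. Otherwise proceed as follows.
>
> **Inner forecasts, $b(x)=-d<0$.** Put
> $$\rho=\max\{12d,\tau/2\},\qquad y=\arg\min_{y'}\big\{\tfrac12\|y'-x\|^2+\rho\, b(y')\big\},$$
> and $u=(x-y)/\rho$, $D=-b(y)$. Return $y+DU$, where $U$ is a random unit vector with $y+DU\in M$ and $\mathbb EU=u$.
>
> **Outer forecasts, $b=b(x)>0$.** Put $\nu=\nabla b(x)$, $k(s)=(1-s)_+^2$, and
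> $$\epsilon=\tfrac72\, b\min\{1,24b/\tau\},\qquad v=\frac{\int_0^\infty k\big((P_tb(x)-b)/\epsilon\big)\,\nabla P_tb(x)\,dt}{\int_0^\infty k\big((P_tb(x)-b)/\epsilon\big)\,dt}.$$
> Return $\Pi_K\big(x-b\nu-b\,v_\perp\big)$, where $v_\perp=v-(v\cdot\nu)\nu$.

**Existence and coherence.** The point $y$ is the proximal point of Moreau (1965). Thus $u\in\partial b(y)$, $\|u\|\le1$ and $d\le D\le d+\rho$. The set $\partial b(y)$ is the convex hull of the unit vectors pointing from $y$ to its nearest points on $M$, so $U$ exists. Any measurable choice of its law gives the same risk. If $d\le\tau/24$, then $u=\nabla b(x)$ and $D=d+\rho$, and the inner rule is just orthogonal projection.

In the outer rule, both integrals run over a bounded interval (Appendix A.1), and $\|v\|\le1$. The point $x-b\nu-bv_\perp$ lies on a supporting hyperplane of $K$, so its projection onto $K$ belongs to $M$.

## 3 Error reduction theorems

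The construction commutes with rigid motions and scalings. In the proofs we therefore take $\sigma=1$ and, when $z$ is fixed, $z=0$. For convex hypersurfaces we also take $e_1$ to be an outer unit normal at $0$, and define
$$\phi(x)=b(x)-x_1 .$$
This function is convex, nonnegative, 2-Lipschitz and nonincreasing in $x_1$. Since $\phi(0)=0$, it satisfies $\phi(\ell x)\ge\ell\phi(x)$ for $\ell\ge1$.

Orthogonal projection changes the squared error, almost everywhere, by
$$\|\Pi_Mx\|^2-\|x\|^2=b^2-2b\;x\cdot\nabla b.\tag{2}$$
Inner losses and outer gains are thus governed by the radial slope $x\cdot\nabla b$. This slope can be much larger at an inner forecast than at its mirror image in the tangent plane. The mirror image would, however, see a comparable slope slightly farther along its own ray.

We cannot follow that ray, because its origin $z$ is unknown. But adding Gaussian noise to a Gaussian error has the same effect, in distribution, as dilating it. The average $v$ in Definition 1 exploits this fact.

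### 3.1 Constant sign curvature hypersurfaces

> **Theorem 1: Dimension-free bound.** *For every $n$, every $\tau\ge0$ and every $\tau$-round $K\subset\mathbb R^n$,*
> $$R(\mathscr S_\star,z)\le n-1+C\sqrt\eta\qquad\text{for all } z\in\partial K\text{ and all }\sigma>0 .$$

Half-spaces are trivial and are excluded below. For $b(x)>0$, define the look-ahead slope
$$\Lambda(x)=\frac{2\epsilon}{3Z_1(x)},\qquad Z_1(x)=\int_0^\infty k\Big(\frac{\phi(\sqrt{1+t}\,x)-\phi(x)}{\epsilon}\Big)dt,$$
with $\Lambda=0$ if $Z_1=\infty$. Put $\gamma(x)=\sqrt{\eta\,(1+\phi(x)+|x_1|)}$. The first lemma, proved in the appendix, replaces smoothing by dilation at a dimension-free cost.

> **Lemma 1: From smoothing to dilation.** *With all functions evaluated at $G$,*
> $$\mathbb E[b_+\,v\cdot G]\ \ge\ \mathbb E[b_+(G_1+\Lambda)]-C\,\mathbb E\gamma .$$

> **Lemma 2: Bounds for the look-ahead slope.** *Let $b(x)>0$ and $\Delta\ge0$, and suppose that $\phi((1+r)x)-\phi(x)\ge\lambda r-\Delta$ for all $r\ge0$. With $\chi=\epsilon/(\epsilon+3\Delta)$,*
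> $$\Lambda(x)\ \ge\ \chi\,\frac{\lambda_+^2}{\lambda_++\Delta+\epsilon/4}\ \ge\ \chi\lambda_+-\Delta-\epsilon/4 .$$
> *The hypothesis always holds with $\lambda=\phi(x)$ and $\Delta=0$.*

**Proof.** We may assume $\lambda>0$. The increment of $\phi$ is also nonnegative. Substituting $t=2r+r^2$ and $s=\lambda r$ gives
$$Z_1\le\frac2\lambda\int_0^\infty k\Big(\frac{(s-\Delta)_+}{\epsilon}\Big)\Big(1+\frac s\lambda\Big)ds\le\frac2\lambda\Big(\Delta+\frac\epsilon3\Big)\Big(1+\frac{\Delta+\epsilon/4}{\lambda}\Big).$$
This is the first inequality. The second follows from $\lambda^2/(\lambda+\mu)\ge\lambda-\mu$ for $\mu\ge0$. The last assertion follows from $\phi(\ell x)\ge\ell\phi(x)$. ∎

**Proof of Theorem 1.** Let $x$ be an outer point. Projection onto $K$ does not increase the distance to $0$, so
$$\|\mathscr S_\star x\|^2-\|x\|^2\le b^2+b^2\|v_\perp\|^2-2b\,v\cdot x-2b(1-v\cdot\nu)\,\nu\cdot x\le b^2-2b\,v\cdot x .$$
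The last step uses $\nu\cdot x\ge b$ and $\|v_\perp\|^2\le2(1-v\cdot\nu)$. Define
$$Q(x)=\begin{cases}\phi^2-x_1^2-2b\Lambda,& b(x)>0,\\ \mathbb E_U\|\mathscr S_\star x\|^2-\|x\|^2,& b(x)<0.\end{cases}$$
Since $b^2-2bx_1=\phi^2-x_1^2$, Lemma 1 gives
$$R(\mathscr S_\star,0)-n\le\mathbb E[Q+C\gamma].\tag{3}$$

Pair each $x\notin M$ having $x_1=-h<0$ with its mirror image $x^*=x+2he_1$. Stars denote values at $x^*$. We have $\phi^*\le\phi$ and $b^*=h+\phi^*>0$. We claim that
$$Q+Q^*\le-2h^2-\phi^2/40+C\eta(1+h)^4.\tag{4}$$
This proves the theorem. Indeed, $C(\gamma+\gamma^*)\le\phi^2/40+C\sqrt\eta\,(1+h)$, and the reflection preserves the law of $G$. So the right side of (3) is at most $-\mathbb EG_1^2+C\sqrt\eta$.

We prove (4) in three cases, using throughout that $\epsilon\le C\eta\, b(1+b)$.

*Case I: $x$ is outer.* At any outer point, Lemma 2 with $\lambda=\phi$ gives
$$Q\le-x_1^2-2x_1\phi-\phi^2+\frac{2b\phi\epsilon}{4\phi+\epsilon}.$$
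If $\phi\ge100|x_1|$, then $b\le1.01\phi$ and $\epsilon\le3.535\phi$, so the last term is at most $0.95\phi^2$. Otherwise it is at most $b\epsilon/2\le C\eta(1+|x_1|)^3$. Applying this at $x$ and at $x^*$,
$$Q+Q^*\le-2h^2+2h(\phi-\phi^*)-\phi^2/20+C\eta(1+h)^3 .$$
Convexity gives $\phi-\phi^*\le2ha$, where $a=1-\partial_1b(x)\le2$. Inequality (1) with $x'=0$ and $u=e_1$ gives $\tau a\le\phi$. Hence $a\le2\eta(1+\phi)$, and
$$2h(\phi-\phi^*)\le\phi^2/40+C\eta(1+h)^4 .$$
This proves (4) in this case.

*Preparation for inner $x$.* Now $\phi=h-d$ and $h\le b^*\le2h$. In the notation of Definition 1, put $p=D-\rho\le d$ and $a=1-u_1$. We have $\mathbb E_U\mathscr S_\star x=x+pu$ and $b(y)\ge y_1$, which give
$$Q=\mathbb E_U\|\mathscr S_\star x-x\|^2+2p\,u\cdot x,\qquad \rho a\le h-p.\tag{5}$$
Next, $x^*-y=\rho u+2he_1$, and
$$b((1+r)x^*)\ge b(y)+u\cdot((1+r)x^*-y),\qquad b(x^*)\le b(y)+\rho\|u\|+2h .$$
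Subtracting shows that Lemma 2 applies at $x^*$ with
$$\lambda=u\cdot x+h-2ha,\qquad\Delta=\rho\|u\|(1-\|u\|)+2ha\le(\rho+2h)a .$$
Write $Q^*=\phi^{*2}-h^2-2h\Lambda^*-2\phi^*\Lambda^*$. We use the bound just obtained in the third term, and $\Lambda^*\ge\phi^*-\epsilon^*/4$ in the fourth. Since $\phi^*\le h$, this yields
$$Q^*\le-h^2-2h\chi\lambda_++2h\Delta+h\epsilon^*,\qquad\chi=\frac{\epsilon^*}{\epsilon^*+3\Delta}.\tag{6}$$

*Case II: $x$ is inner and $h\le\tau/24$.* Here $u=\nabla b(x)$, $p=d$ and $\rho=\tau/2$. By (5),
$$a\le2\phi/\tau\le2\eta(1+h),\qquad Q=\phi^2-h^2+2d\lambda+4dha .$$
Also $\Delta=2ha\le4h\phi/\tau$ and $\epsilon^*\ge84h^2/\tau$, so
$$h\chi\ge h-3h\Delta/\epsilon^*\ge h-\phi/7 .$$
Adding (6) gives
$$Q+Q^*\le-2h^2+\phi^2-\tfrac{12}7\phi\lambda_++C\eta(1+h)^3 .$$
Finally, $u\cdot x\ge b(x)=-d$ implies $\lambda\ge\phi-2ha$, and (4) follows.

*Case III: $x$ is inner and $h>\tau/24$.* Now $24\eta(1+h)\ge1$ and $\phi\le h$, so it suffices to prove $Q+Q^*\le Ch^2$. We have $\rho\le12h$ and $\frac72h\le\epsilon^*\le7h$. In particular $D$, $|p|$, $\Delta$ and $\|\mathscr S_\star x-x\|$ are all at most $Ch$.

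If $p\le0$, then $u\cdot x\ge u\cdot y\ge b(y)=-D$, and (5) and (6) give the bound. If $p>0$, then $p\le h$ and $p\le\rho/12$. Hence
$$p\Delta\le p(\rho+2h)a\le\tfrac76h\,\rho a\le\tfrac13\epsilon^*(h-p).$$
This says exactly that $p\le h\chi$. The term $2p\,u\cdot x\le2p\lambda_++Ch^2$ in (5) is therefore covered by $-2h\chi\lambda_+$ in (6), and all remaining terms are at most $Ch^2$. ∎

> **Corollary 1: Error reduction.**
>
> *I. If $K$ is $\tau$-round and $\sigma\le c\tau$, then $R(\mathscr S_\star,z)\le n-\frac12$ for all $z\in M$.*
>
> *II. Let $M$ be a convex hypersurface of an affine subspace of codimension at least $C$. A single operator reduces the MSE at every $z\in M$ and every noise level, whatever the curvature.*

**Proof.** Part I is immediate. For part II, project onto the affine subspace and apply Theorem 1 there with $\tau=0$. ∎

Since $\mathscr S_\star$ does not depend on $\sigma$, Theorem 1 can be averaged over an independent random noise level. This covers multivariate Student errors with finite variance. A linear change of variables covers errors with covariance $\sigma^2W^{-1}$, with loss and curvature measured in the $W$-norm.

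### 3.2 Applicability of orthogonal projection

The next result shows that a new operator is needed in Theorem 1.

> **Theorem 2: Worst-case risk of orthogonal projection.**
>
> *I. For every $\tau$-round $K$ and every $z\in M$, $\;R(\Pi_M,z)\le n-1+C\sqrt n\,\eta^2$.*
>
> *II. For all $n\ge n_0$, $\sigma>0$ and $\tau\ge0$, there are a compact $\tau$-round $K$ and a point $z\in M$ with $R(\Pi_M,z)\ge n-1+c\sqrt n\,\eta^2$.*

**Proof. I – Upper bound.** Almost everywhere, put $\dot\phi=x\cdot\nabla\phi\ge\phi$ and $a=1-\partial_1b=\frac12\|\nabla\phi\|^2$. Let $Y=\mathbb E[\phi\dot\phi]\ge\mathbb E\phi^2$.

Gaussian integration by parts gives $\mathbb E[G_1\phi(\alpha G)]=-\alpha\,\mathbb Ea(\alpha G)$. Differentiating at $\alpha=1$ gives $\mathbb E[G_1\dot\phi]=-\mathbb E[a(1+\|G\|^2-n)]$. The right side of (2) equals $\phi^2-x_1^2-2(x_1+\phi)\dot\phi$, so
$$R\le n-1-Y+2\mathbb Ea+2J,\qquad J=\mathbb E[a(\|G\|^2-n)].\tag{7}$$
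Since $0\le a\le2$, this settles the case $\tau\le1$.

Let $\tau>1$. Write $G=r\Theta$ with $r=\|G\|$, and put $G'=r'\Theta$, where $r'$ is an independent copy of $r$. Then
$$J=\mathbb E\big[(a(G)-a(G'))(r^2-r'^2)\mathbf 1_{r>r'}\big].$$
The event $G_1<-\tau/2$ contributes at most $C\sqrt n\,e^{-\tau^2/16}$ to this expression and to $\mathbb Ea$. Off this event, for $r>r'$, inequality (1) and convexity give
$$\|\nabla\phi(G)\|^2\le\frac4\tau\phi(G),\qquad\|\nabla\phi(G)-\nabla\phi(G')\|^2\le\frac4\tau\big(\phi(G)-\phi(G')\big)\le\frac4\tau\,\frac{r-r'}r\,\dot\phi(G).$$
We also have $a(G)-a(G')\le\|\nabla\phi(G)\|\,\|\nabla\phi(G)-\nabla\phi(G')\|$. So the integrand of $J$ is at most $8\tau^{-1}(\phi\dot\phi\; r(r-r')^3)^{1/2}$. Since $\mathbb E[r|r-r'|^3]\le C\sqrt n$, Cauchy–Schwarz yields
$$2\mathbb Ea+2J\le Cn^{1/4}\sqrt Y/\tau+C\sqrt n/\tau^2\le Y+C\sqrt n/\tau^2 .$$
Substituting in (7) proves part I.

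**II – Lower bound.** Put $\varrho=\|(x_2,\dots,x_n)\|$, and let $K$ be the closed $\tau$-neighbourhood of the disc $\{x_1=-\tau,\ \varrho\le\sqrt n\}$, with $\tau\ge1$. With $s=(\varrho-\sqrt n)_+$ and $\ell=\sqrt{(\tau+x_1)^2+s^2}$, we have $b=\ell-\tau$ and $a=\phi/\ell$. Expression (2) becomes
$$-x_1^2+\phi^2+2abx_1-2\varrho s\,b/\ell .$$
On $|x_1|\le\tau/2$ we have $\phi\le s^2/\tau$, $a\le2s^2/\tau^2$, and
$$\frac b\ell=\frac{x_1}\tau-\frac{x_1^2}{\tau^2}+\frac{s^2}{2\tau^2}+O\Big(\frac{(|x_1|+s)^3}{\tau^3}\Big).$$
Everywhere $s\le\ell$ and $|b|\le|x_1|+s$, so the complementary event contributes $O(\sqrt n\,e^{-c\tau^2})$. Under the Gaussian law $x_1$ is independent of $\varrho$, and therefore
$$R=n-1+\frac2{\tau^2}\,\mathbb E\big[\varrho\,(s-s^3/2)\big]+O\Big(\frac{\sqrt n}{\tau^3}+\frac1{\tau^2}\Big).$$
As $n\to\infty$, $\varrho-\sqrt n$ converges with all moments to $\zeta\sim\mathcal N(0,\frac12)$, and $\mathbb E\zeta_+=\mathbb E\zeta_+^3=1/(2\sqrt\pi)$. The displayed expectation is thus $(1+o(1))\sqrt n/(4\sqrt\pi)$. This proves part II for $\tau$ above an absolute constant $\tau_0$. For smaller $\tau$, use the body constructed for $\tau_0$. ∎

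### 3.3 Non-constant sign curvature manifolds

Without convexity we measure curvature through the reach. By Theorem 4.18 of Federer (1959), a $C^2$ submanifold that is closed in $\mathbb R^n$ has reach at least $\tau$ if and only if
$$\operatorname{dist}(y'-y,T_yM)\le\|y'-y\|^2/(2\tau)\qquad\text{for all }y,y'\in M.\tag{8}$$

> **Theorem 3: Critical noise level without convexity.**
>
> *I. If $M$ has codimension $m$ and reach at least $\tau$, then $R(\Pi_M,z)\le n-m/4+10n(n+2)\sigma^2/\tau^2$.*
>
> *II. For all $n\ge n_0$ and $\sigma,\tau>0$, there is a smooth graph $M\subset\mathbb R^n$ of codimension one and reach at least $\tau$ on which every reconciliation operator satisfies*
> $$\sup_{z\in M}R(\mathscr S,z)\ge n-1+c\min\{n,\;n^2\sigma^2/\tau^2\}-e^{-n}.$$

**Proof. I – Upper bound.** Put $\tilde z=\Pi_Mx$, $d=\|x-\tilde z\|$ and $q=2\|x\|^2/\tau$. Let $x_\perp$ be the component of $x$ normal to $T_0M$. Since $\|\tilde z\|\le2\|x\|$, inequality (8) gives $|(x-\tilde z)\cdot\tilde z|\le dq$ and $\|x_\perp\|\le d+q$. Hence
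$$\|x\|^2-\|\tilde z\|^2\ge d^2-2dq\ge\tfrac12d^2-2q^2\ge\tfrac14\|x_\perp\|^2-\tfrac52q^2 .$$
Taking expectations proves part I.

**II – Lower bound.** We place the possible true points on top of bumps that the noise cannot resolve. Let $N=n-1$. The Conway–Thompson theorem (Milnor and Husemoller, 1973, Theorem II.9.5) provides a self-dual lattice in $\mathbb R^N$ with minimum distance at least $c_0\sqrt N$, for an absolute $c_0>0$. Scaling it by $c_0$ gives a lattice $L$ with minimum distance at least $8r:=c_0^2\sqrt N$, whose dual $L^*$ has minimum distance at least $\sqrt N$.

We use the Gaussian smoothing estimate for lattices (Banaszczyk, 1993; Micciancio and Regev, 2007), in the following elementary form. Let $\varphi_t$ be the $\mathcal N(0,tI_N)$ density. Poisson summation gives
$$\vartheta_t(x):=\det L\sum_{\ell\in L}\varphi_t(x-\ell)=\sum_{\xi\in L^*}e^{-2\pi^2t\|\xi\|^2}\cos(2\pi\xi\cdot x).$$
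By packing, at most $(2j+3)^N$ dual vectors have norm below $(j+1)\sqrt N$. Summing over these shells shows that $\vartheta_t-1$, $\nabla\vartheta_t$ and $\operatorname{tr}\nabla^2\vartheta_t$ are $O(e^{-2N})$, uniformly in $x$ and $t\ge\frac12$.

Fix a smooth function $\psi$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. Let $M$ be the graph of
$$g(x)=H\sum_{\ell\in L}\psi(\|x-\ell\|^2/r^2),\qquad H=c_1\min\{r,r^2/\tau\}.$$
For a small absolute $c_1\le1$ we have $\|\nabla^2g\|\le1/\tau$ in operator norm, which implies (8).

Draw $z=(\ell,H)\in M$ with probability proportional to $\varphi_{s^2}(\ell)$, where $s\ge1$. Let $X$ be the first $N$ coordinates of $\hat z$. The last coordinate carries no information about $\ell$. With $t=s^2/(1+s^2)$, the posterior of $\ell$ is proportional to $\varphi_t(\ell-tX)$. Its mean is
$$tX+t\nabla\log\vartheta_t(tX)=tX+O(e^{-2N}),$$
and its total variance is
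$$tN+t^2\operatorname{tr}\nabla^2\log\vartheta_t(tX)=tN+O(e^{-2N}).$$

The density of $tX$ is proportional to $\varphi_{ts^2}\vartheta_t$. Modulo $L$ it is therefore at most twice the uniform density. The balls of radius $4r$ around lattice points are disjoint, so
$$\Pr(\operatorname{dist}(tX,L)\le3r)\le2(3/4)^N\le\tfrac12 .$$
Outside this event, $g$ vanishes within distance $r$ of the posterior mean of $\ell$. The posterior mean of $z$ has height $H\le r$, so it then lies at distance at least $H$ from $M$.

The posterior loss of any point equals the total variance plus its squared distance to the posterior mean. Every operator with values in $M$ therefore has Bayes risk at least $tN+H^2/2-O(e^{-2N})$. Letting $s\to\infty$ completes the proof. ∎

### 3.4 Multiple constraints

The pointwise guarantee of Nespoli et al. (2025) extends from one convex constraint to several. Theorem 1 has no such extension.

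> **Corollary 2: Two convex constraints.** *For $n\ge n_0$ and $\sigma>0$, there are smooth convex functions $f_1,f_2$ on $\mathbb R^n$, with everywhere independent gradients, such that every operator onto $\{f_1=f_2=0\}$ has $\sup_zR(\mathscr S,z)\ge(1+c)n$.*

**Proof.** Take $g$ as above with $N=n-2$ and $\sigma=\tau=1$. Fix $s$ so that the Bayes lower bound exceeds $(1+2c)n$. For $\delta>0$ and $(x,y,w)\in\mathbb R^{N}\times\mathbb R\times\mathbb R$, put
$$f_1=\delta\|x\|^2-w,\qquad f_2=\delta\big(\|x\|^2+g(x)-y\big)-w .$$
Both functions are convex, their gradients are independent, and their common zero set is $\{(x,g(x),\delta\|x\|^2)\}$.

Keep the same prior on $\ell$, and count only the first $n-1$ coordinates in the loss. As $\delta\to0$, the density of $\hat z$ and the posterior mean and variance converge pointwise to their values at $\delta=0$, where the last coordinate is pure noise. By Fatou's lemma, the optimal Bayes risk exceeds $(1+c)n$ for small $\delta$. ∎

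## 4 Conclusions

Under isotropic Gaussian errors, a convex hypersurface admits a reconciliation whose MSE is within an absolute constant times $\sigma^2$ of the hyperplane benchmark, or below it, regardless of dimension, curvature and noise level. Orthogonal projection does not achieve this. No operator achieves it in general once the curvature changes sign or a second convex constraint is added.

These results concern forecasts scattered around the truth. If a forecast already equals the conditional mean, the situation behind Example 1 of Nespoli et al. (2025), no post-processing can lower its MSE. We have not optimized the constants, and we make no claim about the numerical performance of $\mathscr S_\star$.

### 4.1 Future research directions

We do not know whether some operator attains Theorem 1 with $C<1$, which would remove the curvature assumption from Corollary 1.I. The constant cannot be zero. On a slab of width $2\sigma$, a diffuse prior shared equally between the two faces forces $\sup_z R\ge n-1+4\Pr(G_1>1)>n-0.37$ for every operator. It would also be useful to find a transversality condition on several convex constraints that excludes the example of Corollary 2.

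## References

- O. Al-Ghattas (2026). Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041.
- W. Banaszczyk (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296.
- A. Biswas, L. Zambon, L. Nespoli, G. Corani (2026). Nonlinear probabilistic forecast reconciliation. arXiv:2604.26668.
- J. N. Brooks, J. B. Strantzen (1989). Blaschke's rolling theorem in $\mathbb R^n$. *Mem. Amer. Math. Soc.* 80.
- S. Chatterjee (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42.
- B. Efron (1975). Defining the curvature of a statistical problem. *Ann. Statist.* 3.
- H. Federer (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.
- D. Girolimetto, A. Panagiotelis, T. Di Fonzo, H. Li (2025). Forecast reconciliation with non-linear constraints. arXiv:2510.21249.
- J. M. Hammersley (1950). On estimating restricted parameters. *J. Roy. Statist. Soc. B* 12.
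- N. R. Hansen, A. Sokol (2014). Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997.
- R. J. Hyndman, R. A. Ahmed, G. Athanasopoulos, H. L. Shang (2011). Optimal combination forecasts for hierarchical time series. *Comput. Statist. Data Anal.* 55.
- D. Micciancio, O. Regev (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37.
- J. Milnor, D. Husemoller (1973). *Symmetric Bilinear Forms*. Springer.
- J.-J. Moreau (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93.
- L. Nespoli, A. Biswas, R. Rocchetta, V. Medici (2025). Nonlinear reconciliation: Error reduction theorems. arXiv:2507.22500.
- A. Panagiotelis, G. Athanasopoulos, P. Gamakumara, R. J. Hyndman (2021). Forecast reconciliation: A geometric view with new insights on bias correction. *Int. J. Forecast.* 37.
- D. Slepian (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41.
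- C. Stein (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- S. L. Wickramasuriya, G. Athanasopoulos, R. J. Hyndman (2019). Optimal forecast reconciliation for hierarchical and grouped time series through trace minimization. *J. Amer. Statist. Assoc.* 114.

## A Appendix

We prove Lemma 1 by combining the identity of Stein (1981) with a Gaussian interpolation in the manner of Slepian (1962). Throughout, $x$ is an outer point, $\theta\in[0,1)$, and $G'$ is a standard Gaussian vector. Put $\alpha_t=\sqrt{1+\theta t}$ and $s_t=\sqrt{(1-\theta)t}$, and define
$$A_t(x)=\mathbb E\,\phi(\alpha_tx+s_tG')-\phi(x),\qquad w_t(x)=\mathbb E\,\nabla\phi(\alpha_tx+s_tG'),$$
$$Z_\theta=\int_0^\infty k(A_t/\epsilon)\,dt,\qquad\Lambda_\theta=\frac{2\epsilon}{3Z_\theta}.$$
At $\theta=0$ we have $A_t=P_tb-b$, as in Definition 1. Setting $\theta=1$ in these formulas gives $Z_1$ and $\Lambda$.

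### A.1 Growth of the increments

For $\alpha\ge1$ and $q\ge0$, let $\Phi(\alpha,q)=\mathbb E\phi(\alpha(x+qG'))-\phi(x)$. This function is nondecreasing in both variables. It is positive for $q>0$, because $\phi$ is not affine. For $\ell\ge1$,
$$\Phi(\ell\alpha,q)\ge\ell\,\Phi(\alpha,q),\qquad\Phi(1+\ell(\alpha-1),\ell q)\ge\ell\,\Phi(\alpha,q).$$
The first inequality is convexity along rays from $0$. The second is convexity along rays from $x$, followed by monotonicity in $q$.

Now $A_t=\Phi(\alpha_t,q_t)$ with $q_t=s_t/\alpha_t$. For $0<t<t'$ we have
$$1\le q_{t'}/q_t\le\sqrt{t'/t},\qquad \alpha_{t'}-1\ge\sqrt{t'/t}\,(\alpha_t-1).$$
So $A_{t'}/A_t$ is at least $\alpha_{t'}/\alpha_t$, and also at least $q_{t'}/q_t$. The product of these two ratios is $\sqrt{t'/t}$, and hence
$$A_{t'}\ge(t'/t)^{1/4}A_t .$$
There is thus a unique $T=T_\theta(x)\in(0,\infty)$ with $A_T=\epsilon$. Since $A_t\le\epsilon/2$ for $t\le T/16$,
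$$T/64\le Z_\theta\le T.\tag{9}$$

### A.2 Gradient bounds

We show that, for $t\le T$,
$$\|w_t\|\le C\gamma,\qquad b\,\|\nabla(A_t/\epsilon)\|\le C\alpha_t.\tag{10}$$

Suppose first that $\tau>0$. Write $d_0=\operatorname{dist}(\cdot,K_0)$. Let $\beta=d_0-\tau$ where $d_0\ge\tau/2$, and $\beta=d_0^2/\tau-3\tau/4$ elsewhere. The gradient of $\beta$ at $y$ is the projection of $2(y-\Pi_{K_0}y)/\tau$ onto the unit ball, so it is $(2/\tau)$-Lipschitz. The gradient of $b-\beta$ has norm at most 2, and it vanishes where $b>-\tau/2$.

If $b(y)\ge-\tau/4$, the subgradient inequality and Chebyshev's inequality give $\Pr(b(y+sG')\le-\tau/2)\le16s^2/\tau^2$. For every unit vector $e$, Cauchy–Schwarz then gives
$$\|\partial_e\nabla P_{s^2}(b-\beta)(y)\|=s^{-1}\big\|\mathbb E[(e\cdot G')\,\nabla(b-\beta)(y+sG')]\big\|\le8/\tau .$$
Thus $\|\nabla^2P_{s^2}b\|\le10/\tau$ on $\{b\ge-\tau/4\}$, for every $s$.

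Let $\psi\ge0$ be the difference between $b$ and one of its supporting affine functions. Starting at an outer point $y$, take the step $-\frac\tau{10}\nabla P_{s^2}\psi(y)$, whose length is at most $\tau/5$. Nonnegativity and Taylor's formula give
$$\|\nabla P_{s^2}\psi(y)\|^2\le20\,P_{s^2}\psi(y)/\tau .$$
We apply this at the outer point $y=\alpha_tx$ with $s=s_t$, first to $\phi$ and then to $\phi$ minus its tangent function at $x$. Using $x\cdot\nabla\phi(x)\ge0$, we get
$$\|w_t\|^2\le20(\phi+A_t)/\tau,\qquad\|w_t-\nabla\phi\|^2\le20A_t/\tau .$$
Moreover, $\|\nabla\phi\|^2\le2\phi/\tau$ by (1), and $(\alpha_t-1)\phi\le A_t$. Since
$$\nabla A_t=\alpha_t(w_t-\nabla\phi)+(\alpha_t-1)\nabla\phi ,$$
these estimates and the Lipschitz bound on $\phi$ give, for $t\le T$,
$$\|w_t\|\le C\min\{1,\sqrt{(\phi+\epsilon)/\tau}\},\qquad\|\nabla A_t\|\le C\alpha_t\min\{1,\sqrt{\epsilon/\tau}\}.$$
Both bounds hold trivially when $\tau=0$. Finally, $\epsilon=\min\{\frac72b,\,84b^2/\tau\}$ and $b\|\nabla\epsilon\|\le2\epsilon$, which gives (10).

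### A.3 Proof of Lemma 1

Fix $\delta>0$ and put $\omega=(b-\delta)_+$. By (9) and (10), $b\|\nabla Z_\theta\|\le CT\alpha_T$. Consequently, almost everywhere,
$$\big\|\nabla\big(\omega Z_\theta^{-1}k(A_t/\epsilon)\big)\big\|\le\frac{C\alpha_T}{T}\mathbf 1_{t\le T},\qquad\big\|\nabla\big(\omega Z_\theta^{-2}k'(A_t/\epsilon)\big)\big\|\le\frac{C\alpha_T}{T^2}\mathbf 1_{t\le T}.\tag{11}$$

The differentiated functions are locally Lipschitz. On $\{b\ge\delta\}$, the bound $A_t\le t\|x\|+2\sqrt{nt}$ shows that $1/T$ grows at most linearly in $\|x\|$. Also $\|\nabla w_t\|\le2\alpha_t/s_t$. For $\theta$ bounded away from 1, all the $t$-integrals below are therefore absolutely bounded by polynomials in $\|x\|$. This justifies the differentiations, the changes in the order of integration and the uses of Stein's identity.

*The endpoint $\theta=0$.* Here
$$v=e_1+Z_0^{-1}\int_0^\infty k(A_t/\epsilon)\,w_t\,dt,\qquad\operatorname{div}w_t=2\partial_tA_t .$$
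Since $\int_0^\infty k(A_t/\epsilon)\,2\partial_tA_t\,dt=2\epsilon/3$, Stein's identity gives
$$\mathbb E[\omega\,v\cdot G]=\mathbb E[\omega(G_1+\Lambda_0)]+\mathbb E\int_0^\infty w_t\cdot\nabla\big(\omega Z_0^{-1}k(A_t/\epsilon)\big)\,dt .$$
By (10) and (11), with $\alpha_T=1$, the last term has absolute value at most $C\,\mathbb E\gamma$.

*Interpolation.* The heat equation gives
$$\partial_\theta A_t=\frac t{2\alpha_t}\,(x\cdot w_t-\operatorname{div}w_t).$$
A second use of Stein's identity yields
$$\frac d{d\theta}\mathbb E[\omega\Lambda_\theta]=-\frac13\,\mathbb E\int_0^\infty\frac t{\alpha_t}\,w_t\cdot\nabla\big(\omega Z_\theta^{-2}k'(A_t/\epsilon)\big)\,dt .$$
For $t\le T$ we have $t/\alpha_t\le T/\alpha_T$. By (10) and (11), this derivative also has absolute value at most $C\,\mathbb E\gamma$. Hence, for every $\theta<1$,
$$\mathbb E[\omega\,v\cdot G]\ge\mathbb E[\omega(G_1+\Lambda_\theta)]-C\,\mathbb E\gamma .$$

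*The endpoint $\theta=1$.* If $\phi(\alpha x)=\phi(x)$ for all $\alpha\ge1$, then $\Lambda(x)=0$. Otherwise $\phi(\alpha x)\to\infty$ by convexity. In that case $T_\theta(x)$ stays bounded as $\theta\uparrow1$, and $Z_\theta\to Z_1$ by dominated convergence. In both cases $\liminf_{\theta\uparrow1}\Lambda_\theta\ge\Lambda$. Applying Fatou's lemma and then letting $\delta\downarrow0$ proves Lemma 1. ∎
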